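\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algpseudocode,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\bs}{\boldsymbol s}
\newcommand{\ba}{\boldsymbol a}
\newcommand{\bx}{\boldsymbol x}
\newcommand{\by}{\boldsymbol y}
\newcommand{\bz}{\boldsymbol z}
\newcommand{\bb}{\boldsymbol b}
\newcommand{\bd}{\boldsymbol d}
\newcommand{\tz}{\tilde{\boldsymbol z}}
\newcommand{\tO}{\widetilde O}
\DeclareMathOperator{\Cov}{Cov}

\title{Learning Large Weakly Coupled MDPs\\ with Correlated Subproblems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A \emph{weakly coupled Markov decision process} (WCMDP) consists of $N$ subproblems that share resource constraints. Sample complexity guarantees for WCMDPs rely on the subproblems moving independently. We show that large systems do not need this assumption. We let heterogeneous subproblems be driven by unobserved common shocks, independent over time but with an arbitrary unknown law. The setting is tabular and finite-horizon, with known rewards, known packing constraints, an idle action, and budgets proportional to $N$. Once $N$ exceeds a polynomial in the size of one subproblem, the horizon and $1/\epsilon$, a policy that is $\epsilon$-optimal per subproblem in expectation can be learned online, always feasibly, from a polynomial number of episodes that does not depend on $N$. A condition on $N$ is necessary, since smaller systems can require $\exp(\Omega(\epsilon^{-2/3}))$ episodes. For fixed subproblem size and horizon, we also find the threshold: total loss $O(\sqrt{N\log N})$ is attainable with $\mathrm{poly}(N)$ samples, while in the worst case total loss $N^{1/2-\alpha}$ requires $\exp(\Omega(N^{\alpha}))$ samples, for $0<\alpha\le1$. The results are statistical. Our algorithms use exhaustive search.
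\end{abstract}

\section{Introduction}

Reinforcement learning (RL) on a system with many components is practical only if the learner exploits structure. In a WCMDP, each component has its own state, action and reward, and the components compete for a few resources \cite{hawkins,adelman}. The joint state and action spaces are exponential in the number $N$ of subproblems. One hopes that the amount of experience needed is not.

The standard model also assumes that the subproblems move independently given what is observed. The dynamics then have few parameters, which can be estimated one subproblem at a time. This assumption is often doubtful. Demands for different products move together, and so do arrivals at neighboring charging stations, usually for reasons that the controller cannot see. Without independence, the dynamics have exponentially many parameters. The correlations also matter, because they determine whether many subproblems need a scarce resource at the same moment.

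Our question comes from the weakly coupled Q-learning and deep Q-network algorithms of El Shar and Jiang \cite{elshar}. They split each joint transition among \emph{subagents}, whose Lagrangian upper bounds guide a main agent toward the optimal action values. They assume independence, but neither part of their design needs it: the bounds depend only on each subproblem's own transition law, and the main agent runs Q-learning on the joint system. Under correlation, however, the two parts have opposite weaknesses. The subagents generalize to unvisited joint states but cannot see correlation. The tabular main agent sees correlation but learns it one joint state at a time. We ask whether a learner can do both, that is, \emph{whether weak coupling itself, without independence, makes RL sample-efficient.}

\textbf{Main contributions.} We work with finite-horizon tabular WCMDPs under two assumptions, stated in Section~\ref{sec:prelim}. The hidden shocks are independent over time. The rewards and packing constraints are known, each subproblem can idle, and the budgets are at least $\beta N$.
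\begin{enumerate}
\item Our main result is an online algorithm with expected loss at most $\epsilon N$ against the optimal policy of the joint system (Theorem~\ref{thm:online}). It applies once $N$ exceeds a polynomial in the other parameters. Its number of episodes is polynomial in those parameters, and depends neither on $N$ nor on the complexity of the shocks.
\item With a simulator, we estimate $Q^*$ at \emph{all} joint state-action pairs to within $O(\sqrt{N\log N})$ from $\mathrm{poly}(N)$ samples, with polynomial dependence on the other parameters. For a fixed horizon, episodes suffice to learn a policy with a loss of this order (Theorem~\ref{thm:sqrt}).
\item We show that the exponent $1/2$ cannot be improved with polynomially many samples (Theorem~\ref{thm:lower}). The worst-case sample complexity at accuracy $\epsilon$ per subproblem is therefore not monotone in $N$. With the other parameters fixed, it is $\exp(\Omega(\epsilon^{-2/3}))$ for some $N$ of order $\epsilon^{-2/3}$, and polynomial in $1/\epsilon$ for all sufficiently large $N$.
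\end{enumerate}

\section{Related Literature}

\textbf{Weakly coupled MDPs.} Restless bandits are due to Whittle \cite{whittle}, and Lagrangian relaxations of general WCMDPs are developed in \cite{hawkins,adelman}. Brown and Zhang \cite{brown} obtain asymptotically optimal policies for a known model with an observed shared signal. On the learning side, \cite{elshar} proves asymptotic convergence of its tabular algorithm. Wu, Zurek, Wang and Xie \cite{wu} give a finite-sample guarantee for heterogeneous average-reward WCMDPs. With independent, uniformly mixing subproblems and a simulator, they reach a gap of $\epsilon+O(N^{-1/2})$ per subproblem from $\tO(N^2/\epsilon^2)$ samples per local state-action pair. Their method is computationally efficient, and ours is not. Guarantees for factored MDPs \cite{kearns,osband} also rest on a product form of the transitions. We know of no earlier polynomial guarantee for WCMDPs under arbitrary hidden common shocks.

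\textbf{Exogenous and common noise.} Mean-field control with common noise treats populations of exchangeable agents \cite{motte,carmona}. Wan, Sinclair, Shah and Wainwright \cite{wan} study MDPs with unobserved exogenous inputs and known system functions. Their minimax regret is linear in an effective dimension, which is generally exponential in $N$ here. In fact, Theorem~\ref{thm:lower} rules out any bound for our class that is polynomial in $N$ and $1/\epsilon$ at all accuracies. Its construction hides a correlation from every action far from a secret one. Chen, Han and Wang \cite{chen} use this idea for combinatorial bandits with nonlinear rewards.

\textbf{Techniques.} We represent randomness by deterministic scenarios, as in \cite{ng}, and sparsify distributions by sampling, as in \cite{lipton}. Random subsamples with scaled budgets are familiar from resource allocation \cite{agrawal,pop}. Letting an item act as it would in the optimum of a random sample containing it appears in \cite{kesselheim}, and copying simulated trajectories appears in \cite{hong}. Our test is a minimum-distance test in the manner of Yatracos \cite{yatracos}. Optimistic elimination by Bellman errors comes from \cite{jiang,sun,jin}, and exploration with a mixture of earlier policies from \cite{pcpg}. What is new is to certify a model at unvisited joint states by testing it on subsystems, and to mix earlier policies \emph{across subproblems within one episode}, so that they all face the same hidden shocks.

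\section{Preliminaries}\label{sec:prelim}

This section defines the model and gives the structural fact behind both algorithms. Proofs are collected in Appendix~\ref{app:proofs}. The notation $\tO$ hides logarithmic factors.

\subsection{Weakly Coupled MDPs with Hidden Shocks}

There are $N$ subproblems and $H$ periods. A state is $\bs=(\bx,w)\in\mathcal X^N\times\mathcal W$, where $w$ is an observed exogenous state, and an action is $\ba\in\mathcal U^N$. Let $S=|\mathcal X|$, $A=|\mathcal U|$ and $W=|\mathcal W|$. The set of all pairs $\bz=(\bs,\ba)$, feasible or not, is $\mathcal Z$, and we write $z_i=(x_i,a_i)$. The reward and the resource consumption in period $t$ are
\[
r_t(\bz)=\sum_{i=1}^N r_{t,i}(x_i,w,a_i),\qquad \bd_t(\bz)=\sum_{i=1}^N \bd_{t,i}(x_i,w,a_i)\in\mathbb R^L .
\]
An action is feasible if $\bd_t(\bz)\le\bb_t(w)$ in every component.

\begin{assumption}[Rewards and linking constraints]\label{as:con}
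The rewards $r_{t,i}\in[0,1]$, consumptions $\bd_{t,i}\in[0,1]^L$ and budgets $\bb_t$ are known. An idle action $0\in\mathcal U$ consumes nothing. Every component of $\bb_t(w)$ is at least $\beta N$, where $\beta\in(0,1]$.
\end{assumption}

A \emph{scenario} $f$ consists of a map $f_0:\mathcal W\to\mathcal W$ and maps $f_i:\mathcal X\times\mathcal W\times\mathcal U\to\mathcal X$ for $i\in[N]$. It sends $\bz$ to the state
\[
f(\bz)=\bigl((f_i(x_i,w,a_i))_{i=1}^N,\ f_0(w)\bigr).
\]
The set $\mathcal F$ of scenarios has $\log|\mathcal F|=NSAW\log S+W\log W$. A \emph{model} $M=(M_1,\dots,M_H)$ is a sequence of distributions on $\mathcal F$.

\begin{assumption}[Hidden shocks]\label{as:shock}
There is an unknown model $P$ such that $\bs_{t+1}=F_t(\bz_t)$, where $F_t\sim P_t$ is independent of the past and of the current action. The agent observes $\bs_{t+1}$ but not $F_t$.
\end{assumption}

The distributions $P_t$ are unrestricted. Assumption~\ref{as:shock} covers all dynamics $x_i'=g_i(x_i,w,a_i,\xi)$ with unknown functions $g_i$ and a fresh shock $\xi$ of any dimension. Drawing the entries of $F_t$ independently recovers the transition model of \cite{elshar}. A discounted problem can be truncated at $H=\lceil(1-\gamma)^{-1}\log(1/(\epsilon(1-\gamma)))\rceil$, with the discount absorbed into $r_t$, at a cost of at most $\epsilon N$.

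An \emph{episode} starts at a fixed state $\bs_1$ and lasts $H$ periods. A \emph{simulator query} returns a next state for any chosen period and feasible pair. For a function $v$ of the state, let $M_tv(\bz)=\E_{f\sim M_t}v(f(\bz))$. Let $V_t^M$ be the optimal value function of $M$, with $V^M_{H+1}=0$, and define $Q_t^M=r_t+M_tV_{t+1}^M$ on all of $\mathcal Z$. For $M=P$ we write $V_t^*$ and $Q_t^*$. The \emph{loss} of a feasible policy $\pi$ is $V_1^*(\bs_1)-V_1^\pi(\bs_1)$.

\begin{example}\label{ex:two}
Let $N$ be even, $H=2$, $W=L=1$ and $\mathcal X=\mathcal U=\{0,1\}$. Action $a_i$ consumes $a_i$, and the budgets are $b_1=N$ and $b_2=N/2$. The only rewards are $x_ia_i$ in period 2, so
\[
V_2^*(\bx)=\min\Bigl\{\sum_i x_i,\ N/2\Bigr\}.
\]
Suppose that in period 1, one action sets $x_i$ to a private fair coin and the other sets it to a fair coin shared by all subproblems. Using only private coins earns at least $N/2-\sqrt N/4$. Using the shared coin for a fraction $q$ of the subproblems earns at most $N/2-qN/4$. Exchanging the roles of the two actions changes no subproblem's transition law. Hence any method that uses only these laws loses at least $N/8-\sqrt N/4$ in one of the two models, even with unlimited data.
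\end{example}

\subsection{Random Subsystems}

For $I\subseteq[N]$ and an integer $m\ge1$, the \emph{subsystem} $(I,m)$ consists of the subproblems in $I$ with budgets $\bb_t/m$. Its optimal value $V_t^{M,I,m}(\bs)$ depends only on $(\bx_I,w)$. For each $(M,I,m)$ we fix a deterministic optimal policy that reads only $(t,\bx_I,w)$. A \emph{$1/m$-sample} is a random set that contains each $i\in[N]$ independently with probability $1/m$. Define
\[
\psi(x)=3\sqrt{\frac{\log(3HLx)}{\beta x}}\quad(x\ge1),\qquad \psi(x)=\psi(1)\quad(x<1),\qquad \Delta_m=HN\,\psi(N/m).
\]
The function $\psi$ is nonincreasing.

\begin{prop}\label{prop:thin}
Under Assumption~\ref{as:con}, if $I$ is a $1/m$-sample, then for all $M$, $t$ and $\bs$,
\[
0\le V_t^M(\bs)-m\,\E\, V_t^{M,I,m}(\bs)\le\Delta_m .
\]
\end{prop}

One could use Proposition~\ref{prop:thin} to cut the system into groups and learn each group as a tabular MDP. That takes $(SA)^{\tO(H^2/(\beta\epsilon^2))}$ samples, up to polynomial factors. We avoid this exponential by using subsystems to test models.

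\section{Subsystem Testing}\label{sec:st}

We begin with the simpler of our two algorithms, \emph{subsystem testing} (ST). It collects data without adaptation.

\subsection{Setup}

Fix an integer $m$ and a tolerance $\tau\in(0,HN]$. The \emph{Bellman error} and the \emph{subsystem error} of a model $M$ are
\[
B_t^M(\bz)=(P_t-M_t)V_{t+1}^M(\bz),\qquad
e_t^M(\bz)=\max_{I\subseteq[N]}\bigl|(P_t-M_t)V_{t+1}^{M,I,m}(\bz)\bigr| .
\]
Both are at most $HN$ in absolute value. The next proposition bounds the Bellman error at a pair that may never be visited. It uses pairs that agree with it on only a $1/m$ fraction of the subproblems.

\begin{prop}\label{prop:transfer}
Fix $\bz\in\mathcal Z$ and $J\subseteq[N]$. Let $(I,\tz)$ be jointly random, where $I$ is a $1/m$-sample, $\tz$ has the same exogenous state as $\bz$, and $\tilde z_i=z_i$ for all $i\in I\setminus J$. Then for every $M$ and $t$,
\[
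|B_t^M(\bz)|\le\Delta_m+H|J|+m\,\E\, e_t^M(\tz).
\]
\end{prop}

\subsection{Algorithm Description}

\textbf{Candidate models.} Let $\zeta=HN/\tau$ and $\kappa=\lceil\zeta^2\log(2^{N+2}|\mathcal Z|)\rceil$. Let $\mathcal P$ be the set of uniform distributions on lists of $\kappa$ scenarios. The candidates are the models in $\mathcal M=\mathcal P^H$. The true model need not be among them.

\textbf{The test.} A \emph{data set for period $t$} consists of $n$ independent, identically distributed records. Each record is either a failure symbol $\bot$ or a transition $(\bz,\bs')$ with $\bs'=F(\bz)$ for a fresh $F\sim P_t$. For $M\in\mathcal M$, $P'\in\mathcal P$ and $\bz\in\mathcal Z$, let the sign $\sigma\in\{\pm1\}$ and the set $I$ maximize $\sigma(P'-M_t)V_{t+1}^{M,I,m}(\bz)$, with ties broken in a fixed way. Put
\[
h_{M,P'}(\bz,\bs')=\sigma\bigl[V_{t+1}^{M,I,m}(\bs')-M_tV_{t+1}^{M,I,m}(\bz)\bigr],\qquad h_{M,P'}(\bot)=0 .
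\]
Thus $P'$ proposes, at each $\bz$, the subsystem on which it believes $M$ is most wrong. The candidate $M$ \emph{passes} if the empirical mean of $h_{M,P'}$ is at most $2\tau$ for every $P'\in\mathcal P$. Let
\begin{equation}\label{eq:n}
n(\tau,\delta)=\bigl\lceil2\zeta^2\bigl(\kappa(H+1)\log|\mathcal F|+\log(2/\delta)\bigr)\bigr\rceil=\tO(\zeta^4HSAWN^2).
\end{equation}

\begin{prop}\label{prop:test}
There is $M^\circ\in\mathcal M$ with $e_t^{M^\circ}\le\tau$ and $|B_t^{M^\circ}|\le\tau$ on $\mathcal Z$ for all $t$. For a data set for period $t$ of size $n(\tau,\delta)$, the following hold with probability at least $1-\delta$.
\begin{enumerate}[label=(\roman*)]
\item $M^\circ$ passes.
\item Every $M$ that passes has $\E\,e_t^M(\bz)\le5\tau$, where $\bz$ comes from a fresh record and $e_t^M(\bot)=0$.
\end{enumerate}
\end{prop}

\textbf{Collecting data.} Let $C=SA$ if a simulator is available and $C=A^H$ otherwise. Set $m=\lceil2C/\beta\rceil$ and $\tau=\Delta_m/(5m)$. If $\Delta_m\ge HN$, ST returns an arbitrary model without sampling. Otherwise, for each query or episode, every subproblem draws an independent uniform label in $[m]$.
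\begin{itemize}
\item With a simulator, the first $C$ labels name the pairs in $\mathcal X\times\mathcal U$, and the others name a fixed state with the idle action. For each $(t,w)$, ST draws $n(\tau,\delta/(HW))$ joint pairs in this way and queries them. An infeasible pair is recorded as $\bot$.
\item Without a simulator, the first $C$ labels name the action sequences in $\mathcal U^H$, and the others name the idle sequence. ST runs $n(\tau,\delta/H)$ episodes, which give one data set per period. From the first infeasible action onward, it idles and records $\bot$.
\end{itemize}
ST returns a candidate $\widehat M$ that passes on all data sets, or an arbitrary one if none does.

\subsection{Sample Complexity Analysis}

\begin{thm}\label{thm:sqrt}
Let Assumptions~\ref{as:con} and~\ref{as:shock} hold, let $\delta\in(0,1)$, and put
\[
\mathcal E(C)=\frac{32H^2}{\beta}\sqrt{CN\log(3HLN)} .
\]
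\begin{enumerate}[label=(\roman*)]
\item With a simulator, ST makes $\tO(H^2W^2S^3A^3N^4)$ queries. With probability at least $1-\delta$,
\[
\max_t\max_{\bz\in\mathcal Z}\bigl|Q_t^{\widehat M}(\bz)-Q_t^*(\bz)\bigr|\le\mathcal E(SA)/2,
\]
and the optimal policy of $\widehat M$ has loss at most $\mathcal E(SA)$ from every initial state.
\item Without a simulator, ST uses $\tO(HSWA^{2H+1}N^4)$ episodes. With probability at least $1-\delta$, the optimal policy of $\widehat M$ has loss at most $\mathcal E(A^H)$.
\end{enumerate}
\end{thm}

In part (i), $Q^{\widehat M}+\mathcal E(SA)/2$ is a learned upper bound on $Q^*$, as in \cite{elshar}, whose slack is $O(\sqrt{N\log N})$ everywhere. By Example~\ref{ex:two}, any generally valid bound built from the subproblems' own transition laws can have slack of order $N$.

\section{Optimistic Subsystem Testing}\label{sec:ost}

Our main algorithm, \emph{optimistic subsystem testing} (OST), needs no simulator and removes the exponential dependence on $H$. It explores by running all of its earlier policies at once, each on a random part of the system. This is impossible for policies that read the whole state, because each would disturb the inputs of the others. We first construct policies that read very little.

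\textbf{Parameters.} Given $\epsilon\in(0,1]$, let
\begin{equation}\label{eq:par}
\eta=\frac{\epsilon}{12H^2},\qquad m=\Bigl\lceil\frac{SA}{\eta}\Bigr\rceil,\qquad
R=\Bigl\lceil\frac{8\log(8HLm^2/\eta)}{\eta^2\beta^2}\Bigr\rceil,\qquad \tau=\frac{\eta HN}{5m}.
\end{equation}
Let $k$ be the least positive integer with $\psi(k)\le\eta$, so that $k=\tO(1/(\beta\eta^2))$. Put
\[
u=\lfloor N/k\rfloor,\qquad g=2mHRk,\qquad N_0(\beta)=\lceil8mg^2/\eta\rceil,\qquad \theta=\frac{\eta}{8m^2}.
\]
We assume $N\ge N_0(\beta)$.

\textbf{Local rules.} Divide $[N]$ into $R$ fixed blocks of size at most $2N/R$, and let $\rho(i)$ be the block of $i$. A \emph{seed} consists of $1/u$-samples $G_1,\dots,G_R\subseteq[N]$ and coins $c_1,\dots,c_N\sim\mathrm{Bernoulli}(1-\eta)$, all independent. The members of $\bigcup_\rho G_\rho$ are its \emph{leaders}.

The \emph{local rule} of a model $M$ uses a fresh seed in each period. If $c_i=0$, subproblem $i$ idles. If $c_i=1$, it takes the action assigned to it by the optimal policy of $M$ for the subsystem $(G_{\rho(i)}\cup\{i\},u)$. This action reads only $x_i$, $w$ and the states of the leaders.

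\begin{prop}\label{prop:local}
For all $M$, $t$ and $\bs$, the random action $\ba$ of the local rule satisfies
\[
\Prob\bigl(\bd_t(\bs,\ba)\not\le(1-\eta/2)\bb_t(w)\bigr)\le\theta/H,\qquad
\E\,Q_t^M(\bs,\ba)\ge V_t^M(\bs)-(2\eta+\theta)HN .
\]
\end{prop}

Let $\pi[M]$ be the policy that uses the local rule of $M$ and replaces any infeasible joint action by the all-idle action.

\textbf{Mixed episodes.} A mixed episode for $M^1,\dots,M^j$, with $j\le m$, proceeds as follows. Draw independent seeds for every $\ell\le j$ and every period. Let $\Gamma_\ell$ be the set of all leaders in the $H$ seeds of $M^\ell$. Each subproblem also draws an independent uniform label $\ell_i\in[m]$. For the whole episode, the members of $\Gamma_\ell$ follow the local rule of $M^\ell$. Any other subproblem $i$ follows the local rule of $M^{\ell_i}$ if $\ell_i\le j$, and idles otherwise.

The episode is \emph{aborted} at the start if two of the sets $\Gamma_\ell$ intersect, and otherwise just before its first infeasible action, if there is one. After an abort, the agent idles and records $\bot$.

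\begin{algorithm}[h]
\caption{Optimistic Subsystem Testing}\label{alg:ost}
\begin{algorithmic}[1]
\State \textbf{Input}: accuracy $\epsilon$. Set the parameters by \eqref{eq:par}, and let $\mathcal M_1=\mathcal M$.
\For{$j=1,\dots,m$}
\State Choose $M^j\in\mathcal M_j$ to maximize $V_1^{M}(\bs_1)$ (any candidate if $\mathcal M_j$ is empty).
\State Run $n(\tau,\eta/(mH))$ mixed episodes for $M^1,\dots,M^j$, giving one data set per period.
\State Let $\mathcal M_{j+1}$ consist of the members of $\mathcal M_j$ that pass on all $H$ data sets.
\EndFor
\State \textbf{Return} $\pi[M^j]$ for a uniformly random $j\in[m]$.
\end{algorithmic}
\end{algorithm}

\textbf{Large systems.} The sample size \eqref{eq:n} grows with $N$. To remove this dependence, let $N_1=2N_0(\beta/2)$ and $v=\lfloor N/N_1\rfloor$, and assign the subproblems independently and uniformly to $v$ groups. Each group receives the budgets $\bb_t/v$. A group is \emph{regular} if its size is within a factor of two of $N/v$. The regular groups run separate copies of Algorithm~\ref{alg:ost}, with $\beta/2$ in place of $\beta$, during the same episodes. The other groups idle.

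\begin{thm}\label{thm:online}
Let Assumptions~\ref{as:con} and~\ref{as:shock} hold, let $\epsilon\in(0,1]$, and suppose that
\[
N\ge N_1=\tO\bigl(S^3A^3H^{26}\beta^{-6}\epsilon^{-12}\bigr).
\]
Then OST with grouping takes only feasible actions and returns a feasible policy $\hat\pi$ with
\[
\E\bigl[V_1^*(\bs_1)-V_1^{\hat\pi}(\bs_1)\bigr]\le\epsilon N .
\]
Its number of episodes is at most $\mathrm{poly}(S,A,W,H,\log L,1/\beta,1/\epsilon)$, independently of $N$ and of $P$.
\end{thm}

\section{Lower Bound}

We now show that correlation is exponentially hard to exploit below the scale $\sqrt N$. This holds with two periods, two local states, two local actions and one constraint.

\begin{thm}\label{thm:lower}
Let $N$ be even and $80\le K\le N$. Take the rewards and constraints of Example~\ref{ex:two}. For every adaptive algorithm that uses at most $e^{K/8}/10$ episodes or simulator queries, there is a model satisfying Assumption~\ref{as:shock} on which its expected loss is at least $\sqrt N/(200K)$.
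\end{thm}

Taking $K$ of order $\log N$ shows that $\mathrm{poly}(N)$ samples leave a loss of $\Omega(\sqrt N/\log N)$. The dependence on $N$ of the loss in Theorem~\ref{thm:sqrt} is therefore optimal up to logarithms. Taking $K=N^\alpha/400$ shows that loss $N^{1/2-\alpha}$ needs $\exp(\Omega(N^\alpha))$ samples, for $0<\alpha\le1$. Taking $K=N\approx(400\epsilon)^{-2/3}$ shows that loss $\epsilon N$ can need $\exp(\Omega(\epsilon^{-2/3}))$ samples. So Theorem~\ref{thm:online} would be false without a lower bound on $N$.

\section{Conclusion}

Under Assumptions~\ref{as:con} and~\ref{as:shock}, a large WCMDP can be learned from polynomially many episodes, however its hidden shocks correlate the subproblems. A random part of a large system predicts the value of the whole, so one episode can test many policies against the same shocks. For a fixed horizon and subproblem size, this works down to a total loss of about $\sqrt N$, and no method with polynomially many samples attains a smaller exponent.

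\clearpage
\appendix
\begin{center}
\Large Appendix
\end{center}

\section{Proofs}\label{app:proofs}

We use three standard facts.

\textbf{Informed controllers.} Call a controller \emph{informed} if it may use private randomness and may see each scenario after the period in which it acts. Future scenarios are independent of this information. By backward induction, a feasible informed controller earns no more in expectation than the optimal value, in any model and any subsystem. An informed controller can simulate any other subsystem along the same scenarios. A subproblem that copies all of its simulated actions has the same states as its simulated copy.

\textbf{A Chernoff bound.} Let $X$ be a sum of independent $[0,1]$-valued variables with $\E X\le(1-\lambda)b$, where $0<\lambda<1$. Then
\begin{equation}\label{eq:chernoff}
\Prob(X>b)\le\exp\bigl(b(\lambda+\log(1-\lambda))\bigr)\le e^{-\lambda^2b/2}.
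\end{equation}

\textbf{Telescoping.} Let $\bz_1,\dots,\bz_H$ be generated under $P$ by any nonanticipating choice of actions, feasible or not. Since $Q_t^M+B_t^M=r_t+P_tV_{t+1}^M$,
\begin{equation}\label{eq:tele}
V_1^M(\bs_1)-\E\sum_t r_t(\bz_t)=\sum_t\E\bigl[V_t^M(\bs_t)-Q_t^M(\bz_t)-B_t^M(\bz_t)\bigr].
\end{equation}
The same identity gives $\|Q_t^M-Q_t^*\|_\infty\le\|B_t^M\|_\infty+\|V_{t+1}^M-V_{t+1}^*\|_\infty$. By induction,
\begin{equation}\label{eq:unif}
\|V_t^M-V_t^*\|_\infty\le\|Q_t^M-Q_t^*\|_\infty\le H\max_{t'}\|B_{t'}^M\|_\infty .
\end{equation}

\subsection{Proof of Proposition~\ref{prop:thin}}

\begin{proof}
Assign the subproblems independently and uniformly to $m$ groups. Each group is a $1/m$-sample. Running each group optimally with budgets $\bb/m$ is feasible for the whole system. This proves the first inequality.

The second is trivial if $\Delta_m\ge HN$. Otherwise $\mu=N/m\ge1$, and $\lambda=\sqrt{2\iota/(\beta\mu)}<1$, where $\iota=\log(3HL\mu)\ge1$. Define an informed controller for $(I,m)$ as follows. It keeps each member of $I$ independently with probability $1-\lambda$, and it simulates the optimal policy of the whole system from $(t,\bs)$. Kept subproblems copy their simulated actions, and the others idle.

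First ignore the constraints. The simulation is independent of the kept set, so the expected reward is at least $(1-\lambda)V_t^M(\bs)/m$. Now condition on the scenarios. In any period, the consumption of any resource is a sum of independent $[0,1]$-valued variables. Its mean is at most $1-\lambda$ times the subsystem's budget, and that budget is at least $\beta\mu$. By \eqref{eq:chernoff}, the event $D$ that some constraint is ever violated has probability at most $HLe^{-\iota}=1/(3\mu)$.

Make the controller feasible by idling from the first violation onward. This costs at most $H|I|$ on $D$. For any event $D$,
\begin{equation}\label{eq:size}
\E\bigl[|I|\mathbf 1_D\bigr]\le\mu\,\Prob(D)+\E\bigl||I|-\mu\bigr|\le\mu\,\Prob(D)+\sqrt\mu .
\end{equation}
Here the right side is at most $\frac43\sqrt\mu$. Therefore
\[
V_t^M(\bs)-m\,\E V_t^{M,I,m}(\bs)\le HN\Bigl(\lambda+\frac{4}{3\sqrt\mu}\Bigr)\le3HN\sqrt{\frac{\iota}{\beta\mu}}=\Delta_m. \qedhere
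\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:transfer}}

\begin{proof}
Write $V^I$ for $V_{t+1}^{M,I,m}$. For every set $I$,
\[
0\le V^I-V^{I\setminus J}\le H|I\cap J| .
\]
The left inequality holds because the extra subproblems can idle and rewards are nonnegative. For the right one, an informed controller of $I\setminus J$ can copy the optimal policy of $I$, which remains feasible because consumptions are nonnegative.

Since $m\,\E|I\cap J|=|J|$, Proposition~\ref{prop:thin} shows that the function $V_{t+1}^M-m\,\E V^{I\setminus J}$ takes values in $[0,\Delta_m+H|J|]$. Its means under two distributions differ by at most the length of this interval. Hence
\[
|B_t^M(\bz)|\le\Delta_m+H|J|+m\,\E\bigl|(P_t-M_t)V^{I\setminus J}(\bz)\bigr| .
\]
For every scenario $f$, the states $f(\bz)$ and $f(\tz)$ agree on $I\setminus J$ and in the exogenous component. So $(P_t-M_t)V^{I\setminus J}$ takes the same value at $\bz$ and at $\tz$, and this value is at most $e_t^M(\tz)$ in absolute value.
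\end{proof}

\subsection{Proof of Proposition~\ref{prop:test}}

\begin{lem}\label{lem:sparse}
For each $t$ and each family of at most $2^{N+1}$ functions from states to $[0,HN]$, some $P'\in\mathcal P$ satisfies $|(P_t-P')v(\bz)|\le\tau$ for all $v$ in the family and all $\bz\in\mathcal Z$.
\end{lem}

\begin{proof}
Let $P'$ be the empirical distribution of $\kappa$ independent draws from $P_t$. By Hoeffding's inequality and a union bound, it fails with probability at most $2^{N+2}|\mathcal Z|e^{-2\kappa/\zeta^2}<1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:test}]
The functions $V_{t+1}^M$ and $V_{t+1}^{M,I,m}$ depend only on $M_{t+1},\dots,M_H$. Choose $M_H^\circ,\dots,M_1^\circ$ in this order, applying Lemma~\ref{lem:sparse} to these $2^N+1$ functions at each step. This gives $M^\circ$.

For any $M$ and $P'$,
\[
\E[h_{M,P'}\mid\bz]=\sigma(P_t-M_t)V_{t+1}^{M,I,m}(\bz)\le e_t^M(\bz).
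\]
For a given $M$, take $P'$ from Lemma~\ref{lem:sparse} for the family $\{V_{t+1}^{M,I',m}:I'\subseteq[N]\}$. By the choice of $(\sigma,I)$,
\[
\E[h_{M,P'}\mid\bz]\ge\max_{I'}\bigl|(P'-M_t)V_{t+1}^{M,I',m}(\bz)\bigr|-\tau\ge e_t^M(\bz)-2\tau .
\]
Both bounds also hold for the record $\bot$.

There are at most $|\mathcal F|^{\kappa(H+1)}$ pairs $(M,P')$, and $|h_{M,P'}|\le HN$. By Hoeffding's inequality and \eqref{eq:n}, with probability at least $1-\delta$ all the empirical means are within $\tau$ of their expectations. On this event the empirical means for $M^\circ$ are at most $2\tau$, which is (i). Any $M$ that passes has $\E\,e_t^M(\bz)-3\tau\le2\tau$, which is (ii).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sqrt}}

\begin{proof}
We have $m\le3C/\beta$ and $\Delta_m\le3H\sqrt{mN\log(3HLN)/\beta}$, so $6H\Delta_m\le\mathcal E(C)$. If $\Delta_m\ge HN$, the claims are trivial. Otherwise $N\ge9m/\beta$ and
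\[
\Delta_m\ge3H\sqrt{mN/\beta}\ge9mH/\beta .
\]
In particular $\zeta^2=(5mHN/\Delta_m)^2\le9CN$, and \eqref{eq:n} gives the stated sample sizes.

Let $\tz_t$ be the pair that the labels prescribe for period $t$ when the constraints are ignored. A record can be $\bot$ only if more than $\beta N$ subproblems draw one of the first $C$ labels. By \eqref{eq:chernoff} with $\lambda=1/2$, this has probability at most $e^{-\beta N/8}\le8/(\beta N)$.

With probability at least $1-\delta$, the conclusions of Proposition~\ref{prop:test} hold for all the data sets. Then some candidate passes on all of them. Regard $\widehat M$ as fixed. For a fresh draw from the design of any data set,
\begin{equation}\label{eq:design}
m\,\E\,e_t^{\widehat M}(\tz_t)\le5m\tau+8mH/\beta\le2\Delta_m .
\end{equation}

\textbf{Part (i).} Fix $t$ and $\bz$, and use the design for $(t,w)$. Let $I$ be the set of those $i$ whose label is the one in $[C]$ that names $z_i$. This is a $1/m$-sample on which $\tz_t$ agrees with $\bz$. Proposition~\ref{prop:transfer} with $J=\emptyset$ and \eqref{eq:design} give $|B_t^{\widehat M}(\bz)|\le3\Delta_m$. The bound on $Q^{\widehat M}$ follows from \eqref{eq:unif}.

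\textbf{Part (ii).} Fix a deterministic policy, and generate its trajectory $(\bz_t)$ with the same scenarios as $(\tz_t)$. Condition on $F_1,\dots,F_{t-1}$, which determine $\bz_1,\dots,\bz_t$. Let $I$ be the set of those $i$ whose label is the one in $[C]$ that names $(a_{1,i},\dots,a_{t,i},0,\dots,0)$. The labels are independent of the scenarios, so $I$ is a $1/m$-sample. Each $i\in I$ takes the same actions under the same scenarios in both trajectories up to period $t$, so $\tilde z_{t,i}=z_{t,i}$. Apply Proposition~\ref{prop:transfer}, average over the scenarios, and use \eqref{eq:design}. This gives $\E|B_t^{\widehat M}(\bz_t)|\le3\Delta_m$.

\textbf{The loss.} In both parts, apply \eqref{eq:tele} to two policies. Under the optimal policy $\hat\pi$ of $\widehat M$, the terms $V_t^{\widehat M}-Q_t^{\widehat M}$ vanish, so $V_1^{\widehat M}(\bs_1)-V_1^{\hat\pi}(\bs_1)\le3H\Delta_m$. Under the optimal policy of $P$ they are nonnegative, so $V_1^*(\bs_1)-V_1^{\widehat M}(\bs_1)\le3H\Delta_m$. The loss is at most $6H\Delta_m\le\mathcal E(C)$. In part (i) this applies to every initial state.
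\end{proof}

\subsection{Proof of Proposition~\ref{prop:local}}

\begin{proof}
Work in the model $M$, starting from $(t,\bs)$, and draw a single seed. For each $i$, an informed controller simulates the subsystem $(G_{\rho(i)}\cup\{i\},u)$ under its optimal policy. All simulations use the actual scenarios. Subproblem $i$ copies its actions from its own simulation if $c_i=1$, and idles throughout if $c_i=0$. The action in period $t$ is exactly the action $\ba$ of the local rule. For now, ignore the constraints.

Condition on the scenarios. For $i\in I$, let $\phi_i(I)$ be the reward of $i$, or its consumption of a given resource, in a given period of the optimal run of $(I,u)$. If $I$ is a $1/u$-sample, then $G_{\rho(i)}\cup\{i\}$ has the law of $I$ conditioned on $i\in I$. Therefore
\begin{equation}\label{eq:palm}
\E\sum_{i=1}^Nc_i\,\phi_i\bigl(G_{\rho(i)}\cup\{i\}\bigr)=(1-\eta)\,u\,\E\sum_{i\in I}\phi_i(I).
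\end{equation}

Consider a resource whose full budget in the given period is $b\ge\beta N$. The subsystem $(I,u)$ consumes at most $b/u$, so by \eqref{eq:palm} our controller's mean consumption is at most $(1-\eta)b$. The contributions of the $R$ blocks are independent and lie in $[0,2N/R]$. By Hoeffding's inequality, the consumption exceeds $(1-\eta/2)b$ with probability at most
\begin{equation}\label{eq:block}
\exp\Bigl(-\frac{2(\eta\beta N/2)^2}{R(2N/R)^2}\Bigr)=e^{-\eta^2\beta^2R/8}\le\frac{\theta}{HL}.
\end{equation}
A union bound over the $L$ resources in period $t$ proves the first claim.

Now apply \eqref{eq:palm} to the rewards, sum over the periods, and average over the scenarios. Idle subproblems earn nonnegative rewards, so the expected total reward is at least
\[
(1-\eta)\,u\,\E V_t^{M,I,u}(\bs)\ge V_t^M(\bs)-\Delta_u-\eta HN\ge V_t^M(\bs)-2\eta HN .
\]
Here we used Proposition~\ref{prop:thin} and $N/u\ge k$. Modify the controller to idle from the first period after $t$ in which its action is infeasible. By \eqref{eq:block}, this costs at most $\theta HN$ in expectation. The modified controller plays $\ba$ and then continues feasibly, so it earns at most $\E\,Q_t^M(\bs,\ba)$.
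\end{proof}

\subsection{Proof of Theorem~\ref{thm:online}}

We first analyze Algorithm~\ref{alg:ost} on one system with $N\ge N_0(\beta)$. This condition implies $N\ge R$, $N\ge mk$, $N/u\le2k$ and $g\le\eta N$. In particular, $\Delta_m\le\eta HN$.

Fix any candidates $M^1,\dots,M^m$. On one probability space, draw scenarios $F_t\sim P_t$, seeds for all models and periods, and labels $\ell_i$, all independently. The \emph{virtual run} $(\bz_t^\ell)_t$ is the trajectory from $\bs_1$ on which every subproblem follows the local rule of $M^\ell$, with the constraints ignored. All $m$ virtual runs use the same scenarios, so they share their exogenous states.

\begin{lem}\label{lem:mix}
Consider the mixed episode for $M^1,\dots,M^j$ on this probability space.
\begin{enumerate}[label=(\roman*)]
\item Suppose that $\Gamma_1,\dots,\Gamma_j$ are disjoint, and let $(\tz_t)_t$ be the mixed trajectory with the constraints ignored. If subproblem $i$ follows the rule of $M^\ell$, then $\tilde z_{t,i}=z_{t,i}^\ell$ for all $t$.
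\item The set $\Gamma=\bigcup_{\ell\le j}\Gamma_\ell$ has $\E|\Gamma|\le g$, and the probability $p$ of an abort satisfies $(m+1)p\le\eta$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) We use induction on $t$. Suppose that all followers of $M^\ell$ have the same states as in the virtual run $\ell$. Their actions read only their own states, the exogenous state, and states of members of $\Gamma_\ell$, who are also followers of $M^\ell$. Their actions therefore agree with the virtual run, and so do their next states.

(ii) Each $i$ lies in $\Gamma_\ell$ with probability at most $HR/u\le g/(mN)$, independently over $\ell$. Hence $\E|\Gamma|\le g$, and two of the sets intersect with probability at most $g^2/N$. Since $g\ge4/(\eta\beta)$, Markov's inequality gives $\Prob(|\Gamma|>\eta\beta N/4)\le g^2/N$. By Proposition~\ref{prop:local}, the probability that one of the $j$ virtual runs ever consumes more than $1-\eta/2$ times a budget is at most $m\theta$.

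Condition on scenarios and seeds for which none of these three events occurs. By (i),
\[
\bd_t(\tz_t)\le|\Gamma|\,\mathbf 1+\sum_{i:\ \ell_i\le j}\bd_{t,i}\bigl(x_{t,i}^{\ell_i},w_t,a_{t,i}^{\ell_i}\bigr).
\]
Only the labels remain random. The contributions of different $i$ to the sum are independent and lie in $[0,1]^L$. The sum has mean $\frac1m\sum_{\ell\le j}\bd_t(\bz_t^\ell)\le(1-\eta/2)\bb_t(w_t)$. A violation requires one of its components to exceed its mean by $\eta\beta N/4$. By Hoeffding's inequality, this happens in some period with probability at most $HLe^{-\eta^2\beta^2N/8}\le\theta$.

Thus $p\le(m+1)\theta+2g^2/N$, and $(m+1)p\le4m^2\theta+4mg^2/N\le\eta$.
\end{proof}

\begin{lem}\label{lem:base}
If $N\ge N_0(\beta)$, then Algorithm~\ref{alg:ost} has expected loss at most $10\eta H^2N$.
\end{lem}

\begin{proof}
Given the earlier rounds, the episodes of a round are independent and identically distributed. Whether the record for period $t$ is $\bot$ is decided before $F_t$ is drawn. So Proposition~\ref{prop:test} applies to each of the $mH$ data sets, and its conclusions hold for all of them with probability at least $1-\eta$. Fix data for which they hold. This fixes $M^1,\dots,M^m$. The expectations in Steps 1--3 refer to a fresh copy of the probability space above.

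\textbf{Step 1: optimism.} The candidate $M^\circ$ is never removed. By \eqref{eq:unif},
\[
V_1^{M^j}(\bs_1)\ge V_1^{M^\circ}(\bs_1)\ge V_1^*(\bs_1)-H\tau .
\]
By Proposition~\ref{prop:local}, the trajectory of $\pi[M^j]$ coincides with the virtual run $j$ except with probability $\theta$. Apply \eqref{eq:tele} to this run, and use Proposition~\ref{prop:local} in each period. We obtain
\begin{align}
V_1^*(\bs_1)-V_1^{\pi[M^j]}(\bs_1)&\le H\tau+\theta HN+(2\eta+\theta)H^2N+\sum_t\E\bigl|B_t^{M^j}(\bz_t^j)\bigr|\notag\\
&\le4\eta H^2N+\sum_t\E\bigl|B_t^{M^j}(\bz_t^j)\bigr| .\label{eq:opt}
\end{align}

\textbf{Step 2: transfer.} Let
\[
J_t^j=\bigl\{i:\ z_{t,i}^j\ne z_{t,i}^\ell\text{ for all }\ell<j\bigr\}.
\]
These are the subproblems whose period-$t$ pair in run $j$ occurs in that period in no earlier run, under the same scenarios. We claim that
\begin{equation}\label{eq:step2}
\E\bigl|B_t^{M^j}(\bz_t^j)\bigr|\le4\eta HN+H\,\E|J_t^j| .
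\end{equation}
For $j=1$ this is trivial, since $J_t^1=[N]$. For $j>1$, consider the mixed episode for $M^1,\dots,M^{j-1}$, with $\tz_t$, $\Gamma$ and $p$ as in Lemma~\ref{lem:mix}. Let $D$ be the event that its leader sets are disjoint, so that $\Prob(D^c)\le p$.

Condition on the scenarios and on all seeds, and suppose that $D$ holds. For $i\notin J_t^j$, let $\lambda_i$ be the least $\ell<j$ with $z_{t,i}^\ell=z_{t,i}^j$. For $i\in J_t^j$, let $\lambda_i=1$. The $\lambda_i$ do not depend on the labels, so $I=\{i:\ell_i=\lambda_i\}$ is a $1/m$-sample. By Lemma~\ref{lem:mix}(i), $\tz_t$ agrees with $\bz_t^j$ on $I\setminus(J_t^j\cup\Gamma)$. Apply Proposition~\ref{prop:transfer} with $J=J_t^j\cup\Gamma$, and remove the conditioning:
\[
\E\bigl|B_t^{M^j}(\bz_t^j)\bigr|\le pHN+\Delta_m+H\,\E|J_t^j|+Hg+m\,\E\bigl[e_t^{M^j}(\tz_t)\mathbf 1_D\bigr].
\]
The candidate $M^j$ passed the tests of round $j-1$, and the recorded pair is $\tz_t$ unless the episode is aborted. So the last expectation is at most $5\tau+pHN$. Each of $\Delta_m$, $Hg$, $5m\tau$ and $(m+1)pHN$ is at most $\eta HN$. This proves \eqref{eq:step2}.

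\textbf{Step 3: counting.} For fixed $t$ and $i$, the sequence $z_{t,i}^1,\dots,z_{t,i}^m$ takes at most $SA$ distinct values. Hence, for every realization,
\[
\sum_{j=1}^m|J_t^j|\le SAN .
\]
Substitute \eqref{eq:step2} into \eqref{eq:opt} and average over $j$. The average loss is at most
\[
8\eta H^2N+H^2SAN/m\le9\eta H^2N .
\]
The data for which Proposition~\ref{prop:test} fails add at most $\eta HN$ to the expected loss.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:online}]
Let $\mu=N/v\in[N_1,2N_1]$. Each group $I$ is a $1/v$-sample, and $\mu\ge k$. By Proposition~\ref{prop:thin}, the optimal values of the groups sum, in expectation, to at least $V_1^*(\bs_1)-\eta HN$.

By Chebyshev's inequality, a group is irregular with probability at most $4/\mu$. By \eqref{eq:size}, the expected number of subproblems in irregular groups is at most $v(4+\sqrt\mu)\le5N/\sqrt\mu\le\eta N$. Leaving them idle costs at most $\eta HN$.

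A regular group satisfies $N_0(\beta/2)\le|I|\le4N_1$, and its budgets are at least $\beta\mu\ge(\beta/2)|I|$. Its transitions satisfy Assumption~\ref{as:shock} and do not depend on the actions of other groups. Given the partition, Lemma~\ref{lem:base} bounds its expected loss by $10\eta H^2|I|$. Expectations add whether or not the groups are correlated. The total expected loss is therefore at most $12\eta H^2N=\epsilon N$.

Every group stays within its share of the budgets, so all joint actions are feasible. Finally, $\zeta=5m/\eta$ in \eqref{eq:n}, and no regular group is larger than $4N_1$. The number of episodes is thus $\tO(m^5\eta^{-4}HSAWN_1^2)$, which does not depend on $N$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
For $\by\in\{0,1\}^N$ and $T\subseteq[N]$, let $\Sigma_T(\by)=\sum_{i\in T}(2y_i-1)$, and write $\Sigma=\Sigma_{[N]}$. Let $\E_0$ and $\Cov_0$ refer to a uniform $\by$. Put
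\[
\varphi(\vartheta)=\E_0\cos(\vartheta\Sigma)=\cos^N\vartheta,\qquad \omega=\sqrt{K/N}\le1 .
\]

\textbf{The models.} Fix a secret $\ba^*\in\{0,1\}^N$. In period 1, draw $\by$ with density $(1+\cos(\omega\Sigma))/(1+\varphi(\omega))$ relative to the uniform law, and draw an independent uniform $\by'$. Whatever its state, subproblem $i$ moves to $y_i$ if $a_i=a_i^*$ and to $y_i'$ otherwise. In period 2 the states do not change. This model satisfies Assumption~\ref{as:shock}. An episode or a query reveals at most the outcome of one period-1 action.

Suppose that $\ba$ agrees with $\ba^*$ exactly on $T$. Averaging over the coordinates of $\by$ outside $T$ shows that the next state has density
\begin{equation}\label{eq:dens}
\frac{1+\cos(\omega\Sigma_T)\cos^{N-|T|}\omega}{1+\varphi(\omega)} .
\end{equation}
This density is unchanged when all bits are flipped, so $\Sigma$ has mean zero. Since $V_2^*=N/2+(\Sigma-|\Sigma|)/4$, the action $\ba$ has value $q(\ba)=N/2-\E|\Sigma|/4$. Let $q_0=N/2-\E_0|\Sigma|/4$.

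\textbf{Far actions.} Call $\ba$ \emph{far} if $|T|\le3N/4$. Since $0\le\cos\omega\le e^{-\omega^2/2}$, the density \eqref{eq:dens} of a far action is within $2e^{-K/8}$ of $1$. Its outcome is therefore within $e^{-K/8}$ of uniform in total variation. As $\E_0|\Sigma|\le\sqrt N$,
\begin{equation}\label{eq:far}
q(\ba)\le q_0+e^{-K/8}\sqrt N/2 .
\end{equation}

\textbf{The secret action.} By \eqref{eq:dens} with $T=[N]$,
\[
q(\ba^*)-q_0=\frac{-\Cov_0(|\Sigma|,\cos\omega\Sigma)}{4(1+\varphi(\omega))}.
\]
For an integer $s$, the Fej\'er kernel gives $|s|=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{1-\cos s\vartheta}{1-\cos\vartheta}\,d\vartheta$. Therefore
\[
-\Cov_0(|\Sigma|,\cos\omega\Sigma)=\frac1{2\pi}\int_{-\pi}^{\pi}
\frac{\frac12\varphi(\vartheta+\omega)+\frac12\varphi(\vartheta-\omega)-\varphi(\vartheta)\varphi(\omega)}{1-\cos\vartheta}\,d\vartheta .
\]
The numerator is nonnegative, because $x\mapsto x^N$ is convex for even $N$ and $\cos\vartheta\cos\omega$ is the average of $\cos(\vartheta+\omega)$ and $\cos(\vartheta-\omega)$.

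Restrict the integral to $\omega-N^{-1/2}\le|\vartheta|\le\omega$, a set of measure $2/\sqrt N$. On this set $\varphi(|\vartheta|-\omega)\ge(1-\frac1{2N})^N\ge\frac12$, while $\varphi(\omega)\le e^{-K/2}\le\frac18$. So the numerator is at least $\frac18$, and the denominator is at most $\omega^2/2=K/(2N)$. It follows that $-\Cov_0(|\Sigma|,\cos\omega\Sigma)\ge\sqrt N/(4\pi K)$, and
\[
q(\ba^*)-q_0\ge G:=\frac{\sqrt N}{32\pi K}.
\]
For $K\ge80$ we have $e^{K/8}\ge64\pi K$. By \eqref{eq:far}, every far action then loses at least $3G/4$.

\textbf{Indistinguishability.} Draw $\ba^*$ uniformly. Consider the algorithm's $n\le e^{K/8}/10$ period-1 actions, followed by the first action of the policy that it returns. Compare this with a reference run in which every period-1 outcome is uniform. The reference run is independent of $\ba^*$. By Hoeffding's inequality, all of its $n+1$ actions are far, except with probability $(n+1)e^{-N/8}$.

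Couple the two runs. While they agree and the current action is far, their next outcomes can be made equal except with probability $e^{-K/8}$. So in the actual run, the final action is far except with probability
\[
(n+1)e^{-N/8}+ne^{-K/8}\le(2n+1)e^{-K/8}\le\tfrac14 .
\]
The expected loss, averaged over $\ba^*$, is at least $\frac9{16}G\ge\sqrt N/(200K)$. Some $\ba^*$ attains at least this average.
\end{proof}

\section{Limitations and Future Work}

Both algorithms search an exponentially large set of candidates, and the polynomials in Theorem~\ref{thm:online} are far too large for practical use. We have not tried to optimize them. The results need finite local spaces, known rewards and packing constraints. They do not cover equality constraints or hidden states that persist over time.

Without a simulator, we reach the scale $\sqrt N$ only with exponential dependence on $H$, and we obtain polynomial dependence on $H$ only at a coarser accuracy. Whether one online algorithm can achieve both is open. Another direction is to use the subsystem error $e_t^M$ as a training loss for a network that predicts the values of subsystems, in the role that the subagents play in \cite{elshar}.

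\end{document}
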